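# Estimating the Best Error of Polynomial Threshold Networks with Dimension-Free Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can a class of models fit a given target? We show that, for threshold models, this can be determined from a number of queries that does not depend on the input dimension. Consider the functions $g(\operatorname{sign}p_1,\dots,\operatorname{sign}p_r)$, where the $p_i$ are arbitrary polynomials of degree at most $k$ and $g$ ranges over a family $\mathcal G$ of Boolean readouts. On the uniform hypercube and on Gaussian space, we estimate the distance from an arbitrary target to this class within $\varepsilon$, using $(r/\varepsilon)^{C_k}\log_2(2|\mathcal G|)$ non-adaptive queries. This gives fully tolerant testers of polynomial query complexity for polynomial threshold functions, their intersections, and threshold networks of any depth. The previous dimension-free bound covered linear features of Gaussian inputs and was exponential in $1/\varepsilon$. Our proof relaxes polynomials to arbitrary low-order interactions between blocks of the input. A Gaussian replacement argument shows that the relaxation is tight, and a compression argument shows that it can be subsampled.

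## 1 Introduction

Before training a model, one would like to know the smallest error that it can reach. This is a single number, so estimating it might take far fewer labels than finding the parameters that attain it. The task is known as *estimating learnability* (Kong and Valiant, 2018; Blum and Hu, 2018). In property testing it is called *distance approximation*, and it is equivalent to fully tolerant testing (Parnas et al., 2006). For threshold classifiers, the basic question is:

> ***Q1:** Can the best achievable error be estimated from a number of queries that is independent of the dimension and polynomial in the inverse accuracy?*

Matulef et al. (2010) gave a tester for halfspaces with $\mathrm{poly}(1/\varepsilon)$ queries, on both the hypercube and Gaussian space. It separates exact halfspaces from functions far from every halfspace. It does not separate, say, a best error of $10\%$ from one of $11\%$. De, Mossel and Neeman (2021) obtained fully tolerant testers on Gaussian space for functions of a few linear projections. For intersections of $r$ halfspaces they use $r^{\mathrm{poly}(\log r/\varepsilon)}$ queries.

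Their method searches, implicitly, inside a low-dimensional subspace that carries the model. A single quadratic feature of full rank already has no such subspace. On the hypercube there is a second obstacle, since the sign of a polynomial may be decided by cancellations at widely separated scales. This leads to a second question:

> ***Q2:** Is dimension-free estimation possible for nonlinear features, and for discrete inputs?*

We answer both questions affirmatively, for every fixed degree and every readout. We know of no earlier dimension-free distance estimator for degree $k\ge2$ on either domain, or for a single halfspace on the hypercube.

## 2 Setting, Main Results, and Related Work

**Inputs and model class.** The input $x$ is either uniform on $\{\pm1\}^d$ or distributed as $\mathcal N(0,I_d)$. We may query an arbitrary measurable target $f$ with values in $\{\pm1\}$. For a nonempty family $\mathcal G$ of functions $\{\pm1\}^r\to\{\pm1\}$, let

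$$
\mathcal C=\big\{g(\operatorname{sign}p_1,\dots,\operatorname{sign}p_r):\ g\in\mathcal G,\ \deg p_i\le k\big\},
\qquad
\operatorname{dist}(f,\mathcal C)=\inf_{\varphi\in\mathcal C}\mathbb P[f\ne\varphi].
$$

We set $\operatorname{sign}(0)=1$. The polynomials are subject to no rank, margin or regularity condition.

Throughout, $k\ge1$ is fixed and $0<\varepsilon\le1/2$. The symbol $C_k$ denotes a constant depending only on $k$, and $\mathrm{poly}_k(X)$ denotes a quantity at most $X^{C_k}$. We write $|\cdot|$ for the Euclidean norm and $\|Y\|_s=(\mathbb E|Y|^s)^{1/s}$.

**Expected cost: a parameter count.** Empirical risk minimization estimates the distance from $\tilde O((rd^k+\log|\mathcal G|)/\varepsilon^2)$ labels. Random labels cannot remove the dimension: even testing Gaussian halfspaces needs $\Omega(\sqrt{d/\log d})$ of them (Balcan et al., 2012).

Queries allow a more economical design. Split the input into $T$ independent blocks, draw $n$ candidates for each block, and query combinations of the candidates. On this grid, a degree-$k$ polynomial has only about $(Tn)^k$ parameters. The difficulty is to prove that a good fit on the grid implies a good fit on the whole space, with $T$ and $n$ independent of $d$.

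### Summary of Main Results

- **Distance estimation.** We estimate $\operatorname{dist}(f,\mathcal C)$ within $\varepsilon$ from $(r/\varepsilon)^{C_k}\log_2(2|\mathcal G|)$ non-adaptive queries, on both domains (Theorem 3.2).
- **Gaussian replacement.** Arbitrary interactions between $k$ blocks, under a third-moment penalty, fit a smoothed target essentially no better than polynomials of degree $k$ (Lemma 4.1).
- **Subsampling.** The optimum over such interactions is preserved on a random grid with polynomially many candidates per block (Lemma 4.2).
- **A normal form on the hypercube.** After a rescaling that depends on one fixed set of $\mathrm{poly}_k(1/\varepsilon)$ coordinates, every polynomial threshold function has inverse-polynomial margin on most inputs (Lemma 4.3).

### 2.1 Further Related Work

**Testing and learning threshold models.** De, Mossel and Neeman (2019a, 2019b) test for low-dimensional structure and estimate correlation with juntas. Random partitions of the coordinates are a standard tool in junta testing (Fischer et al., 2002). Recent learning algorithms treat multi-index models with queries (Diakonikolas et al., 2024), agnostic learning of polynomial threshold functions (Pesenti et al., 2026), proper learning of functions of halfspaces (Tikhonov and Vasilyan, 2026), and intersections of quadratic thresholds (Diakonikolas et al., 2026). These learners output a hypothesis, and their label cost grows with $d$.

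**Subsampling dense optimization problems.** Responding optimally to a small sample is an idea of Arora et al. (1995) and Goldreich et al. (1998). For $k=1$, Lemma 4.2 is a subsampling theorem of the kind known for dense constraint satisfaction and free games (Alon et al., 2003; Aaronson et al., 2014). For $k\ge2$, the unknowns are indexed by tuples of sampled points, as in nondeterministic graph testing (Lovász and Vesztergombi, 2013). We get polynomial bounds because our payoff reads each unknown array only once.

**Invariance and Gaussian equivalence.** Lemma 4.1 uses the Lindeberg method for orthonormal ensembles of Mossel et al. (2010). Keeping the linear part of a feature and replacing the rest by independent noise is also the Gaussian equivalence principle of random feature models (Mei and Montanari, 2022; Goldt et al., 2022). Here the replacement serves as a rounding procedure.

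**Regularity of threshold functions.** For halfspaces, the critical-index argument conditions on a fixed set of coordinates (Servedio, 2007). Its higher-degree versions use a decision tree (Diakonikolas et al., 2010; Harsha et al., 2014), which may involve exponentially many coordinates in total. We follow their iteration and make it non-adaptive by a weighted hypercontractive inequality.

## 3 Estimation by Block Games

We first treat smooth readouts and then reduce threshold functions to them.

**Smoothed targets and templates.** For $0<\rho<1$, let $U_\rho$ be the noise operator: $U_\rho f(x)=\mathbb E[f(x')\mid x]$, where $x'$ is a $\rho$-correlated copy of $x$. Put

$$F=U_\rho f,\qquad \Lambda=(1-\rho)^{-2}.$$

**Assumption 3.1.** A *template* consists of integers $h\ge0$ and $m\ge1$, degrees $k_1,\dots,k_m\in\{0,\dots,k\}$, and functions $A,B:\{\pm1\}^h\times\mathbb R^m\to[-1,1]$. These functions are $C^3$ in the second argument. Their derivatives of orders $1,2,3$ have operator norm at most $L$, where $L\ge1$.

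A *literal* is a constant $\pm1$ or, on the hypercube, a function $\pm x_j$. For literals $b=(b_1,\dots,b_h)$ and polynomials $q=(q_1,\dots,q_m)$ with $\deg q_a\le k_a$, the *score* is

$$\mathbb E\big[F\,A(b,q)+B(b,q)\big].$$

Let $\mathrm{opt}^+$ be the supremum of the score. Let $\mathrm{opt}^-$ be its supremum under the additional constraints $\|q_a\|_2\le1$.

**Splitting the input.** We write $x=x(\omega)$, where $\omega=(\omega_1,\dots,\omega_T)$ has independent components and law $\nu$.

- On the hypercube, each coordinate is assigned independently to a uniformly random block $I_t$, and $\omega_t=x_{I_t}$.
- On Gaussian space, the $\omega_t$ are independent $\mathcal N(0,I_d)$ vectors, and $x(\omega)=T^{-1/2}\sum_t\omega_t$.

**The game.** A *block game* has one player for each $S\subseteq[T]$ with $|S|\le k$. Player $S$ sees $\omega_S=(\omega_t)_{t\in S}$ and picks a move from a finite set. A *strategy* specifies a measurable rule for every player. The players share a bounded measurable payoff $\Phi(\omega,\text{moves})$. We write $\operatorname{val}(\nu)$ for the supremum over strategies of the expected payoff.

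Our game has parameters $T,M,h',\gamma$, which are fixed in (A.2). The moves are as follows.

- Every player $S$ picks $z_S\in(\gamma\mathbb Z\cap[-1/\gamma,1/\gamma])^m$, with $z_{S,a}=0$ whenever $|S|>k_a$.
- Player $\{t\}$ also picks $y_t\in\{\pm1\}^h$.
- Player $\emptyset$ also picks a set $H\subseteq[T]$ with $|H|\le h'$, and indices $t_1,\dots,t_h\in H$.

With $q=\sum_Sz_S$, $\Delta_t=\sum_{S\ni t}z_S$ and $b_i=(y_{t_i})_i$, the payoff is

$$
\Phi=F(x(\omega))\,A(b,q)+B(b,q)-M\sum_{t\notin H}|\Delta_t|^3. \tag{3.1}
$$

The penalty discourages any block outside $H$ from having a large effect on $q$.

> **Algorithm 1: Estimating the value of a template**
>
> **Input:** query access to $f$, a template, $\rho$ and $\varepsilon$.
>
> 1. Split the input into $T$ blocks.
> 2. Draw $n$ independent copies of each $\omega_t$. Let $\hat\nu$ be the product of the $T$ empirical measures.
> 3. Draw $Q$ independent points $\omega$ from $\hat\nu$. For each, query $f$ at a $\rho$-correlated copy of $x(\omega)$.
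> 4. For every strategy on the support of $\hat\nu$, average (3.1) over these points, using the answers in place of $F(x(\omega))$.
>
> **Return** the largest average $V$.

**Theorem 3.1.** *Under Assumption 3.1, the parameters of Algorithm 1 can be chosen, as functions of $k,h,m,L,\rho,\varepsilon$ alone, so that $Q=\mathrm{poly}_k(h+m+L+\Lambda+1/\varepsilon)$ and, with probability at least $0.9$,*

$$\mathrm{opt}^--\varepsilon\ \le\ V\ \le\ \mathrm{opt}^++\varepsilon.$$

For threshold models, a suitable finite family of templates makes the two bounds meet.

**Theorem 3.2.** *On either domain, and for every $d,r,\mathcal G$ and $\varepsilon$, there is a non-adaptive algorithm that makes at most*

$$(r/\varepsilon)^{C_k}\log_2(2|\mathcal G|)$$

*queries to $f$ and, with probability at least $2/3$, returns a number within $\varepsilon$ of $\operatorname{dist}(f,\mathcal C)$.*

Both theorems are proved in Appendix A.

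**Examples.** Taking $\varepsilon=(\varepsilon_2-\varepsilon_1)/3$ distinguishes distance at most $\varepsilon_1$ from distance at least $\varepsilon_2$, for any $0\le\varepsilon_1<\varepsilon_2\le1$. The query cost is:

- $\mathrm{poly}_k(1/\varepsilon)$ for one polynomial threshold function, and in particular for a halfspace.
- $\mathrm{poly}_k(r/\varepsilon)$ for an intersection, a majority, or any other fixed combination of $r$ of them.
- $\mathrm{poly}_k(s/\varepsilon)$ for any feed-forward architecture with $s$ gates, whose first layer consists of degree-$k$ thresholds and whose other gates are linear thresholds of earlier gates.

In the last case the depth and the weights are unrestricted. Each later gate has $2^{O(s^2)}$ possible truth tables, so $\log|\mathcal G|=O(s^3)$.

## 4 Gaussian Replacement and Subsampling

Theorem 3.1 follows from two comparisons. The first relates the game to polynomials.

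**Lemma 4.1 (Tightness of the relaxation).** *For the game (3.1) with the parameters (A.2), with probability at least $0.95$ over the splitting,*

$$\mathrm{opt}^--5\varepsilon\le\operatorname{val}(\nu)\le\mathrm{opt}^++2\varepsilon.$$

The smoothed target is almost linear in each block. We may therefore replace the nonlinear functions of a block that a strategy uses by independent Gaussians. Freezing those Gaussians leaves a polynomial of degree at most $k$.

The second comparison relates the game to its restriction to the grid.

**Lemma 4.2 (Subsampling).** *Consider any block game whose moves have at most $\beta\ge1$ bits and whose payoff is bounded in absolute value by $R\ge1$. If $n\ge(T\beta R/\varepsilon)^{C_k}$, then $|\operatorname{val}(\hat\nu)-\operatorname{val}(\nu)|\le\varepsilon$ with probability at least $0.98$.*

A direct union bound cannot prove this, because the grid has $n$ samples per block and exponentially many strategies in $n^k$. We show instead that some near-optimal strategy is described by a number of samples and bits that does not depend on $n$.

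Theorem 3.2 also needs the following representation of threshold functions.

**Lemma 4.3 (Normal form).** *On either domain there are integers $h,m$ and a number $0<\delta\le1$, with $h,m,1/\delta\le\mathrm{poly}_k(1/\varepsilon)$, together with degrees $k_1,\dots,k_m$ and a finite set $\mathcal M$ of maps $c:\{\pm1\}^h\to\mathbb R^m\setminus\{0\}$. All of these are independent of $d$, and they satisfy:*

1. *$\log|\mathcal M|\le\mathrm{poly}_k(1/\varepsilon)$, and $\deg c_a\le k-k_a$ for all $c\in\mathcal M$ and all $a$.*
2. *For every $p$ of degree at most $k$, there are $c\in\mathcal M$, literals $b$, and polynomials $q_a$ with $\deg q_a\le k_a$ and $\|q_a\|_2\le1$, such that*

$$
\mathbb P\left[\operatorname{sign}(p)\,\frac{\langle c(b),q\rangle}{|c(b)|_\infty}<\delta\right]\le\varepsilon.
$$

The numerator has degree at most $k$ for *every* choice of literals and of polynomials with the prescribed degrees. This is why rounding a strategy produces a member of $\mathcal C$.

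## 5 Discussion and Limitations

For fixed degree, the number of queries needed to assess a threshold architecture is polynomial in its number of gates, however many weights the first layer has.

Our bounds concern queries. The final maximization is an exhaustive search, whose size is independent of $d$ but exponential in $\mathrm{poly}_k(r/\varepsilon)$. The exponent $C_k$ grows quickly with $k$, and we have not optimized it. The proof also uses hypercontractivity, so it does not cover arbitrary product distributions. The optimal exponent and the extension to other distributions remain open.

## References

- Aaronson, Impagliazzo, Moshkovitz (2014). AM with multiple Merlins. *CCC*.
- Alon, Fernandez de la Vega, Kannan, Karpinski (2003). Random sampling and approximation of MAX-CSPs. *JCSS*.
- Arora, Karger, Karpinski (1995). Polynomial time approximation schemes for dense instances of NP-hard problems. *STOC*.
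- Awerbuch, Kleinberg (2004). Adaptive routing with end-to-end feedback. *STOC*.
- Balcan, Blais, Blum, Yang (2012). Active property testing. *FOCS*.
- Blum, Hu (2018). Active tolerant testing. *COLT*.
- Carbery, Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- De, Mossel, Neeman (2019a). Is your function low-dimensional? *COLT*.
- De, Mossel, Neeman (2019b). Junta correlation is testable. *FOCS*.
- De, Mossel, Neeman (2021). Robust testing of low-dimensional functions. *STOC*.
- Diakonikolas, Kane, Kontonis, Tzamos, Zarifis (2024). Agnostically learning multi-index models with queries. arXiv:2312.16616.
- Diakonikolas, Kane, Ma, Ren, Tran (2026). Beyond multi-index models: learning intersections of degree-2 PTFs. arXiv:2611.05114.
- Diakonikolas, Servedio, Tan, Wan (2010). A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. *CCC*.
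- Fischer, Kindler, Ron, Safra, Samorodnitsky (2002). Testing juntas. *FOCS*.
- Goldreich, Goldwasser, Ron (1998). Property testing and its connection to learning and approximation. *JACM*.
- Goldt, Loureiro, Reeves, Krzakala, Mézard, Zdeborová (2022). The Gaussian equivalence of generative models for learning with shallow neural networks. *MSML*.
- Gowers (2007). Hypergraph regularity and the multidimensional Szemerédi theorem. *Ann. Math.*
- Harsha, Klivans, Meka (2014). Bounding the sensitivity of polynomial threshold functions. *Theory of Computing*.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Kong, Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Lovász, Vesztergombi (2013). Non-deterministic graph property testing. *Combin. Probab. Comput.*
- Matulef, O'Donnell, Rubinfeld, Servedio (2010). Testing halfspaces. *SIAM J. Comput.*
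- Mei, Montanari (2022). The generalization error of random features regression. *Comm. Pure Appl. Math.*
- Mossel, O'Donnell, Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. Math.*
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Parnas, Ron, Rubinfeld (2006). Tolerant property testing and distance approximation. *JCSS*.
- Pesenti, Slot, Wiedmer (2026). Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.
- Servedio (2007). Every linear threshold function has a low-weight approximator. *Comput. Complexity*.
- Tikhonov, Vasilyan (2026). Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.

## A Proofs of the Theoretical Results

### A.1 Standard inequalities

On the hypercube, $\partial_jp$ denotes the derivative of the multilinear expansion, and $\operatorname{Inf}_j(p)=\|\partial_jp\|_2^2$. We use four published facts. The first two can be found in O'Donnell (2014).

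**(F1)** A polynomial $p$ of degree at most $k$ in independent uniform signs and standard Gaussians satisfies $\|p\|_4\le3^{k/2}\|p\|_2$. This extends to vector-valued polynomials by Minkowski's inequality, and to $L^2$ limits by Fatou's lemma.

**(F2)** On the hypercube, $\|U_\rho\psi\|_s\le\|\psi\|_2$ whenever $s\ge2$ and $(s-1)\rho^2\le1$.

**(F3)** A nonzero Gaussian polynomial of degree at most $k$ satisfies $\mathbb P[|p|\le u\|p\|_2]\le Cku^{1/k}$ (Carbery and Wright, 2001).

**(F4)** Let $p$ be multilinear of degree at most $k$, with variance $1$ and all influences at most $u$. Its distribution functions under uniform signs and under Gaussians differ by at most $Cku^{1/(8k)}$ (Mossel et al., 2010, Theorem 2.1).

By the Paley–Zygmund inequality, any $Y$ with $\|Y\|_4\le3^{k/2}\|Y\|_2$ satisfies

$$\mathbb P\big[|Y|\ge\|Y\|_2/2\big]\ge\pi_k:=9^{1-k}/16.$$

We also record that, for nonzero $p$ of degree at most $k$ on the hypercube and $u\le1/4$,

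$$
\max_j\operatorname{Inf}_j(p)\le u^2\|p\|_2^2
\quad\Longrightarrow\quad
\mathbb P\big[|p|\le u\|p\|_2\big]\le Cku^{1/(8k)}. \tag{A.1}
$$

To see this, normalize $\|p\|_2=1$. If $\operatorname{Var}p\le u$, use Chebyshev's inequality. Otherwise every influence is at most $u\operatorname{Var}p$, and (F3) and (F4) apply.

### A.2 The smoothed target is almost linear in each block

We regard $F$ as a function of $\omega$. Let $\mathsf E_t$ average over $\omega_t$, and put $\mathsf D_t=\mathrm{Id}-\mathsf E_t$. Let $\mathsf P_t$ be the orthogonal projection, in the variable $\omega_t$, onto the span of the coordinates of $\omega_t$. The nonlinear part is $\mathsf N_t=\mathsf D_t-\mathsf P_t$.

On the hypercube, the *leader* of a nonempty block is one fixed coordinate of that block with the largest influence on $F$. Gaussian blocks have no leader. For $H\subseteq[T]$, let $\omega^H$ be obtained from $\omega$ by resampling all non-leader coordinates of the blocks in $H$.

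**Lemma A.1.** *With probability at least $0.95$ over the splitting,*

$$
\sum_t\|\mathsf D_tF\|_2^2\le\Lambda,\qquad
\sum_t\|\mathsf N_tF\|_2^2\le\frac{40\Lambda}{T},\qquad
\|F(\omega)-F(\omega^H)\|_2^2\le\frac{14|H|\Lambda}{\sqrt T}\ \text{ for all }H.
$$

**Proof.** Let $F_j$ be the part of $F$ of Fourier or Hermite degree $j$. Since $j\rho^j\le(1-\rho)^{-1}$, we have $\sum_jj^2\|F_j\|_2^2\le\Lambda$.

*Hypercube.* A character of degree $j$ meets at most $j$ blocks, which gives the first bound. The expected number of blocks that it meets at least twice is at most $\binom j2/T$. By Markov's inequality, the second bound fails with probability at most $1/80$.

Let $\lambda_t$ be the total influence of the non-leaders of block $t$. Let $s_t$ be the total influence of the block, so that its leader has influence $s_t-\lambda_t$. Summing over ordered pairs,

$$
\sum_{i\ne j\in I_t}\operatorname{Inf}_i(F)\operatorname{Inf}_j(F)\ \ge\ s_t^2-(s_t-\lambda_t)s_t\ \ge\ \lambda_t^2.
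$$

Hence $\mathbb E\sum_t\lambda_t^2\le\Lambda^2/T$, and $\max_t\lambda_t\le7\Lambda/\sqrt T$ except with probability $1/49$. The third bound follows from $\|F(\omega)-F(\omega^H)\|_2^2\le2\sum_{t\in H}\lambda_t$.

*Gaussian space.* Replacing $\omega_t$ by a $\lambda$-correlated copy replaces $x$ by a $(1-1/T+\lambda/T)$-correlated copy. Compare powers of $\lambda$ in the resulting correlation of $F_j$ with itself. The part of $F_j$ of degree $i$ in $\omega_t$ then has squared norm $\mathbb P[\mathrm{Bin}(j,1/T)=i]\,\|F_j\|_2^2$. Thus $\|\mathsf D_tF\|_2^2\le\Lambda/T$ and $\|\mathsf N_tF\|_2^2\le\Lambda/T^2$. Finally, $\|F(\omega)-F(\omega^H)\|_2^2\le2\sum_{t\in H}\|\mathsf D_tF\|_2^2$. ∎

### A.3 Proof of Lemma 4.1

Choose, in this order,

$$
M=\frac{8\cdot3^{3k/2}(21L\Lambda)^3}{\varepsilon^2},\quad
\tau=\frac{\varepsilon}{3^{3k/2}kmM},\quad
h'=h+\Big\lceil\frac{km}{\tau^2}\Big\rceil,\quad
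T=\Big\lceil\Big(\frac{14h'\Lambda}{\varepsilon^2}\Big)^2\Big\rceil. \tag{A.2}
$$

There are at most $K=(T+1)^k$ players. Let $1/\gamma$ be the smallest positive integer for which $e_0:=2\cdot3^kKm\gamma^{1/3}$ satisfies $2Le_0+4MTe_0^3\le\varepsilon$. All of $M,h',T,1/\gamma$ are $\mathrm{poly}_k(h+m+L+\Lambda+1/\varepsilon)$.

**Lower bound.** Take literals $b$ and polynomials $q$ with $\|q_a\|_2\le1$. Write the Hoeffding decomposition over the blocks,

$$q(x(\omega))=\sum_Sq_S(\omega_S),\qquad q_S=\prod_{t\in S}\mathsf D_t\prod_{t\notin S}\mathsf E_t\,q.$$

Each $q_{S,a}$ is a polynomial of degree at most $k$ and norm at most $1$, and it vanishes when $|S|>k_a$. Moreover, $\sum_{S\ni t}q_S=\mathsf D_tq$ and $\sum_t\|\mathsf D_tq\|_2^2\le km$.

Each literal $b_i$ is a function of one block $t_i$, and player $\{t_i\}$ announces it. Let $H$ consist of these blocks and of those with $\|\mathsf D_tq\|_2>\tau$. Then $|H|\le h'$, and (F1) gives

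$$M\sum_{t\notin H}\|\mathsf D_tq\|_3^3\le M\,3^{3k/2}\tau km=\varepsilon.$$

Let $z_S$ be the allowed move nearest to $q_S$. Again by (F1),

$$
\|z_{S,a}-q_{S,a}\|_3\le\gamma+\big\|q_{S,a}\mathbf 1_{|q_{S,a}|>1/\gamma}\big\|_3\le\gamma+(9^k\gamma)^{1/3}.
$$

Therefore $\sum_S\|z_S-q_S\|_3\le e_0$. Rounding changes the score by at most $2Le_0$, and the expected penalty is at most $4\varepsilon+4MTe_0^3$. Hence $\operatorname{val}(\nu)\ge\mathrm{opt}^--5\varepsilon$.

**Upper bound.** Assume the conclusions of Lemma A.1 and fix any strategy. The set $H$ is then deterministic, and $b$ depends only on $\omega_H$.

*Step 1: the replacement.* For $t\notin H$, complete the constant function and the coordinates of $\omega_t$ to an orthonormal basis of the square-integrable functions of $\omega_t$. Let $\xi_{t,1},\xi_{t,2},\dots$ be fresh independent standard Gaussians. Let $\mathsf G_t$ be the linear isometry that fixes the constant and the coordinates, and sends the remaining basis functions to the $\xi_{t,i}$.

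Apply the maps $\mathsf G_t$, $t\notin H$, to $q$ in increasing order of $t$, and call the result $\tilde q$. The functions $F$ and $b$ are left unchanged.

At step $t$, the current vector changes from $u+Y$ to $u+Y'$, where $u$ does not depend on $(\omega_t,\xi_t)$ and

$$Y=\Big(\prod_{s<t,\ s\notin H}\mathsf G_s\Big)\mathsf D_tq,\qquad Y'=\mathsf G_tY.$$

Conditionally on all variables other than $(\omega_t,\xi_t)$, the vectors $Y$ and $Y'$ are centered and have the same covariance. They also have the same linear part in $\omega_t$.

*Step 2: third moments.* Let $\mathcal F$ be generated by the $\omega_s$ with $s\in H$ or $s\ge t$. Given $\mathcal F$, the vector $Y$ is an $L^2$ limit of polynomials of degree at most $k$ in independent signs and Gaussians. By (F1), the isometry property and Jensen's inequality,

$$
\mathbb E\big[|Y|^3\mid\mathcal F\big]
\le3^{3k/2}\,\mathbb E\big[|\mathsf D_tq|^2\mid\mathcal F\big]^{3/2}
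\le3^{3k/2}\,\mathbb E\big[|\mathsf D_tq|^3\mid\mathcal F\big].
$$

The same argument applies to $Y'$ after removing $\omega_t$ from $\mathcal F$. Since $\mathsf D_tq=\mathsf D_t\Delta_t$, we obtain

$$\|Y\|_3,\ \|Y'\|_3\ \le\ e_t:=2\cdot3^{k/2}\|\Delta_t\|_3.$$

*Step 3: the cost of one step.* Write

$$FA+B=\big[(\mathsf E_tF)A+B\big]+(\mathsf D_tF)A.$$

Expand the bracket to second order around $u$. The terms of orders $0,1,2$ have equal expectations for $Y$ and $Y'$. The two remainders total at most $Le_t^3$.

In the last term, expand $A$ to first order. The terms of order $0$ agree. The Gaussians $\xi_t$ are independent of $F$, and the linear parts of $Y$ and $Y'$ coincide. So the first-order terms differ by

$$\big|\mathbb E\big[(\mathsf N_tF)\,\langle\nabla A(b,u),Y\rangle\big]\big|\le L\|\mathsf N_tF\|_2\,e_t.$$

By Hölder's inequality, the two remainders total at most $L\|\mathsf D_tF\|_3\,e_t^2$.

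*Step 4: summing the costs.* Put $\Gamma=\sum_{t\notin H}e_t^3$. Since $|\mathsf D_tF|\le2$, we have $\sum_t\|\mathsf D_tF\|_3^3\le2\Lambda$. Also $\sum_{t\notin H}e_t^2\le T^{1/3}\Gamma^{2/3}$. By Hölder's inequality, the total change is at most

$$
L\Big(\Gamma+(2\Lambda)^{1/3}\Gamma^{2/3}+(40\Lambda)^{1/2}T^{-1/3}\Gamma^{1/3}\Big)
\le7L\Lambda\big(\Gamma+\Gamma^{2/3}+\Gamma^{1/3}\big).
$$

For $0<\alpha\le1$, each of the three powers of $\Gamma$ is at most $\alpha+\Gamma/\alpha^2$. With $\alpha=\varepsilon/(21L\Lambda)$, the change is at most $\varepsilon+M\sum_{t\notin H}\|\Delta_t\|_3^3$. The penalty in (3.1) pays for the second term, so

$$\mathbb E\Phi\le\mathbb E\big[F(\omega)A(b,\tilde q)+B(b,\tilde q)\big]+\varepsilon.$$

*Step 5: freezing the auxiliary variables.* By Lemma A.1 and the choice of $T$, replacing $F(\omega)$ with $F(\omega^H)$ in this expression costs at most $\varepsilon$. Take $x=x(\omega^H)$ as the input. Let $\zeta$ collect the Gaussians $\xi$ and the original values of the resampled coordinates. In the Gaussian case, also include in $\zeta$ the vectors $\omega^H_t-x/\sqrt T$. In both cases $\zeta$ is independent of $x$.

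Fix $\zeta$. Each block in $H$ now has at most one free variable, its leader bit, and any function of one bit is affine. Thus each $b_i$ is a literal.

For almost every $\zeta$, the image of $z_{S,a}$ under the replacement is also affine in each block of $S\setminus H$, and it involves no block outside $S$. Every block is now an affine function of $x$. So this image is a polynomial in $x$ of degree at most $|S|$, and $\deg\tilde q_a\le k_a$.

The conditional score given $\zeta$ is therefore at most $\mathrm{opt}^+$. Averaging over $\zeta$ gives $\mathbb E\Phi\le\mathrm{opt}^++2\varepsilon$. ∎

### A.4 Proof of Lemma 4.2

Let $\Omega$ be the space of all $\omega$.

**Lemma A.2 (Compression).** *Under the hypotheses of Lemma 4.2, there are $N=\mathrm{poly}_k(T\beta R/\varepsilon)$ and a measurable family of strategies, indexed by anchors $a\in\Omega^N$ and words $w\in\{0,1\}^N$, that depends only on the game and on $\varepsilon$. For every finitely supported product measure $\nu'$, some member with anchors in the support of $\nu'$ has expected payoff at least $\operatorname{val}(\nu')-\varepsilon$ under $\nu'$.*

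**Proof.** We eliminate the nonempty players one at a time, in a fixed order of nonincreasing size. In this proof, $z_P$ denotes the entire current move of player $P$.

*One elimination.* Let $S$ be a largest remaining player, with $\beta_S$ bits, and fix anchors $a^1,\dots,a^\ell\in\Omega$. For each remaining $P\not\subseteq S$ and each $i\le\ell$, give player $P\cap S$ a new slot $v_{P,i}$ with as many bits as $z_P$. The set $P\cap S$ is a proper subset of both $P$ and $S$, so this player is still present. For $P\subsetneq S$, put $v_{P,i}=z_P$.

Remove player $S$, and substitute for its move in the payoff the lexicographically first maximizer $z$ of

$$
\frac1\ell\sum_{i=1}^\ell\Phi\big((\omega_S,a^i_{S^c}),\ z,\ (v_{P,i})_{P\ne S}\big). \tag{A.3}
$$

The new payoff is still bounded by $R$. The maximizer depends only on $\omega_S$ and on moves of proper subsets of $S$. Hence every strategy of the new game induces a strategy of the old game with the same payoff at every $\omega$.

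Conversely, take an optimal strategy of the old game under $\nu'$, and fill the slots by

$$v_{P,i}=z_P(\omega_{P\cap S},\,a^i_{P\setminus S}).$$

Draw the anchors independently from $\nu'$. Since $\nu'$ is a product measure, for fixed $\omega_S$ and $z$ the expression (A.3) is an average of $\ell$ independent unbiased estimates of the conditional payoff of $z$. The expected largest deviation over the at most $2^{\beta_S}$ moves is at most $R\sqrt{2(\beta_S+1)/\ell}$. So, for some anchors in the support of $\nu'$, the value drops by at most twice this amount.

*Size of the description.* There are at most $K=(T+1)^k$ players. Group the eliminations into $k$ phases according to $|S|$. Let $W\ge1$ bound the total number of bits at the start of a phase. The players eliminated in that phase receive no slots during it. Thus $\ell=\lceil16R^2K^2W/\varepsilon^2\rceil$ makes each loss at most $\varepsilon/K$.

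In one elimination, each existing bit creates at most $\ell$ new bits, all held by strictly smaller players. During a phase, each bit therefore has at most $K\ell$ children, and there are at most $k$ generations. The phase ends with at most $W(1+K\ell)^k$ bits.

Starting from $W=K\beta$ and iterating $k$ times bounds the numbers of bits and anchors by $\mathrm{poly}_k(T\beta R/\varepsilon)$. At the end only player $\emptyset$ remains, and its move is the word $w$. Undoing the eliminations gives the required strategy, with total loss at most $\varepsilon$. ∎

**Proof of Lemma 4.2.** Let $\psi:\Omega\to[-R,R]$ be fixed. Its mean over a random grid with $n'$ samples per block is an average, over cyclic shifts of the sample indices in each block, of means of $n'$ independent terms. Jensen's inequality for the moment generating function (Hoeffding, 1963) gives

$$
\mathbb P\big[|\text{grid mean}-\mathbb E_\nu\psi|>\varepsilon\big]\le2e^{-n'\varepsilon^2/(2R^2)}. \tag{A.4}
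$$

Apply this to the payoff of one $\varepsilon$-optimal strategy for $\nu$. It shows that $\operatorname{val}(\hat\nu)\ge\operatorname{val}(\nu)-2\varepsilon$ with probability at least $0.99$.

For the other direction, a strategy from Lemma A.2 with anchors in the grid is specified by $TN$ sample indices and a word. There are at most $n^{TN}2^N$ specifications. Fix one, and let $I\subseteq[n]$ be the set of indices that it uses.

Conditionally on the samples indexed by $I$, its payoff is a fixed function whose mean under $\nu$ is at most $\operatorname{val}(\nu)$. Apply (A.4) to the subgrid indexed by $([n]\setminus I)^T$, which omits at most a fraction $T^2N/n$ of the grid. A union bound and Lemma A.2 give

$$\operatorname{val}(\hat\nu)\le\operatorname{val}(\nu)+2\varepsilon+2RT^2N/n,$$

except with probability $2n^{TN}2^Ne^{-(n-TN)\varepsilon^2/(2R^2)}$. For $C_k$ large enough, this probability is at most $0.01$ and the last term is at most $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. ∎

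### A.5 Proof of Lemma 4.3

On Gaussian space, take $h=0$, $m=1$, $k_1=k$, $c=1$ and $q_1=p/\|p\|_2$, and use (F3). If $p=0$, take $q_1=1$. The rest of this subsection concerns the hypercube.

**Lemma A.3 (Weighted hypercontractivity).** *Put $\kappa=2^{k+1}$ and $s=1+(1+1/k)^2>2$. For every function $\sigma:\{\pm1\}^d\to(0,\infty)$ and every $0<\eta<1$, there is a set $\mathcal B$ of measure at least $1-\eta$ such that all polynomials $v$ of degree at most $k$ satisfy*

$$\|\mathbf 1_{\mathcal B}\,v/\sigma\|_s\le\kappa^2\eta^{-\kappa}\,\|v/\sigma\|_2.$$

**Proof.** Let $x,y$ be independent uniform points, and color the coordinates independently and uniformly with $k+1$ colors. For $E\subseteq[k+1]$, let $x^E$ agree with $y$ on the colors in $E$ and with $x$ elsewhere. Every monomial of $v$ misses some color, so

$$\sum_E(-1)^{|E|}v(x^E)=0. \tag{A.5}$$

Define

$$\pi(x)=\mathbb P\big[\sigma(x^E)\le\sigma(x)\text{ for all }E\mid x\big],\qquad \mathcal B=\{\pi\ge\eta^\kappa/\kappa\}.$$

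Let $\mu$ be the measure of the complement of $\mathcal B$. By $k+1$ applications of Cauchy–Schwarz, as for the box norms of Gowers (2007), all $\kappa$ points $x^E$ lie outside $\mathcal B$ with probability at least $\mu^\kappa$.

Their joint law is invariant under $E\mapsto E\triangle E_0$, for every $E_0$. So, with probability at least $\mu^\kappa/\kappa$, they all lie outside $\mathcal B$ and $x=x^\emptyset$ maximizes $\sigma$ among them. This probability is at most $\mathbb E[\mathbf 1_{\mathcal B^c}\pi]\le\eta^\kappa/\kappa$. Hence $\mu\le\eta$.

On the event that defines $\pi(x)$, identity (A.5) gives $|v(x)|/\sigma(x)\le\sum_{E\ne\emptyset}|v(x^E)|/\sigma(x^E)$. Taking expectations given $x$,

$$\pi\,\frac{|v|}\sigma\le\sum_{E\ne\emptyset}U_{1-|E|/(k+1)}\Big(\frac{|v|}\sigma\Big).$$

Every noise parameter here is at most $k/(k+1)$. The claim follows from (F2) and the lower bound for $\pi$ on $\mathcal B$. ∎

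**Lemma A.4 (Non-adaptive regularity).** *Let $p$ have degree at most $k$ and no zero on the hypercube. There is $J\subseteq[d]$ with $|J|\le\varepsilon^{-C_k}$ such that $\sigma_J=\mathbb E[p^2\mid x_J]^{1/2}$ satisfies*

$$\mathbb P\big[|p|<\varepsilon^{C_k}\sigma_J\big]\le\varepsilon.$$

**Proof.** Put $\ell=\lceil\pi_k^{-1}\ln(2/\varepsilon)\rceil$ and $\eta=\varepsilon\pi_k/(8\ell)$. Choose $u\le1/4$ so that the bound in (A.1) is at most $\eta$. Then define $\tau_0$ by

$$(4\kappa^2\eta^{-\kappa}/u)^s\,k\,\tau_0^{s-2}=\eta.$$

We may take $1/\eta$, $1/u$ and $1/\tau_0$ to be $\mathrm{poly}_k(1/\varepsilon)$.

Start from $J_0=\emptyset$, write $\sigma_i=\sigma_{J_i}$, and set

$$J_{i+1}=J_i\cup\{j\notin J_i:\ \|\partial_jp/\sigma_i\|_2>\tau_0\}.$$

Every restriction of $p$ has degree at most $k$, so $\sum_{j\notin J_i}\|\partial_jp/\sigma_i\|_2^2\le k$. Thus $J=J_\ell$ has at most $\ell k/\tau_0^2$ elements.

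Fix $i<\ell$. Lemma A.3 with $\sigma=\sigma_i$, Markov's inequality and a union bound give

$$
\mathbb P\Big[\max_{j\notin J_{i+1}}|\partial_jp|\ge u\sigma_i/4\Big]
\le\eta+(4\kappa^2\eta^{-\kappa}/u)^s\sum_{j\notin J_{i+1}}\|\partial_jp/\sigma_i\|_2^s\le2\eta.
$$

Call $x_{J_{i+1}}$ *irregular* if the corresponding restriction of $p$ has an influence above $u^2\sigma_i^2/4$. Given an irregular value, the displayed event has conditional probability at least $\pi_k$. So irregular values have total probability at most $2\eta/\pi_k$.

Call round $i$ *stable* if $\sigma_{i+1}\ge\sigma_i/2$. This event is determined by $x_{J_{i+1}}$. If the round is stable and $x_{J_{i+1}}$ is not irregular, then (A.1) shows that $|p|\le u\sigma_{i+1}$ has conditional probability at most $\eta$. Also, Markov's inequality gives $\mathbb P[\sigma_\ell^2>\sigma_{i+1}^2/\eta]\le\eta$.

It remains to find a stable round. Given $x_{J_i}$, the variable $\sigma_{i+1}$ has second moment $\sigma_i^2$. Its fourth moment is at most $9^k\sigma_i^4$, by Jensen's inequality and (F1). So round $i$ is stable with conditional probability at least $\pi_k$. The probability that no round is stable is at most $(1-\pi_k)^\ell\le\varepsilon/2$.

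Altogether, $|p|\ge u\sqrt\eta\,\sigma_J$ except with probability $\varepsilon/2+\ell(2/\pi_k+2)\eta\le\varepsilon$. ∎

**Proof of Lemma 4.3.** Add a small positive constant to $p$, so that it has no zero and keeps its signs. Apply Lemma A.4 with accuracy $\varepsilon/2$. We obtain $h$ and $\delta$, depending only on $k$ and $\varepsilon$, and a set $J$ with $|J|\le h$, such that $|p|\ge2\delta\sigma_J$ with probability at least $1-\varepsilon/2$.

*Few features.* Put $b=x_J$ and write $p=\sum_{j=0}^kp^{(j)}(b,x_{J^c})$, where $p^{(j)}$ is homogeneous of degree $j$ in $x_{J^c}$. It has degree at most $k-j$ in $b$. As $b$ varies, the functions $p^{(j)}(b,\cdot)/\sigma_J(b)$ have norm at most $1$. They span a space of dimension at most $(h+1)^k$.

Among them, choose a basis whose determinant has the largest absolute value, that is, a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, all these functions have coordinates in $[-1,1]$ in that basis. Collecting the bases for all $j$ gives

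$$
p=\langle c(b),q\rangle,\qquad \|q_a\|_2\le1,\qquad 0<|c(b)|_\infty\le\sigma_J(b).
$$

If $q_a$ belongs to the $j$-th basis, set $k_a=j$. Then $c_a(b)$ is a fixed linear functional of $p^{(j)}(b,\cdot)$, so $\deg c_a\le k-k_a$.

Pad with zeros so that each $j$ has exactly $(h+1)^k$ indices. This fixes $m=(k+1)(h+1)^k$ and the degrees $k_a$ independently of $p$. Pad $b$ with constant literals, which $c$ ignores.

*Few coefficient maps.* The maps $c$ with these degree bounds form a vector space of dimension $P\le m(h+1)^k$. Let $1/\gamma_0=\lceil2m/(\varepsilon\delta)\rceil$, and consider the linear forms

$$
c\mapsto c_a(b)-\lambda c_{a'}(b),\qquad b\in\{\pm1\}^h,\quad a,a'\le m,\quad\lambda\in\gamma_0\mathbb Z\cap[-1,1].
$$

There are $Z\le2^hm^2(2/\gamma_0+1)$ of them. By the face count for hyperplane arrangements, they realize at most $(2Z+1)^P$ patterns in $\{-,0,+\}^Z$.

For each $b$, a pattern determines whether $c(b)=0$. When $c(b)\ne0$, it also determines an entry of largest modulus, the sign of that entry, and every entry of $c(b)/|c(b)|_\infty$ within $\gamma_0$. Let $\mathcal M$ contain one representative of each pattern for which $c$ never vanishes. Then $\log|\mathcal M|\le\mathrm{poly}_k(1/\varepsilon)$.

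Replacing $c$ by its representative changes $\langle c(b),q\rangle/|c(b)|_\infty$ by at most $\gamma_0\sum_a|q_a|$. This exceeds $\delta$ with probability at most $\gamma_0m/\delta\le\varepsilon/2$, which proves the lemma. ∎

### A.6 Proof of Theorem 3.1

Let $X=h+m+L+\Lambda+1/\varepsilon$, and use the parameters of Section A.3. The moves of the game (3.1) can be encoded with $\beta=\mathrm{poly}_k(X)$ bits. The payoff is bounded by

$$R=2+MT(K\sqrt m/\gamma)^3=\mathrm{poly}_k(X),$$

and the same bound holds when a query answer replaces $F$. Choose $n=\mathrm{poly}_k(X)$ as in Lemma 4.2.

Condition on the splitting and the grid. There are at most $2^{\beta Kn^k}$ strategies on the support of $\hat\nu$. The payoff is affine in $F(x(\omega))$, and the query answer has conditional mean $F(x(\omega))$. So each average in Algorithm 1 is an unbiased estimate of that strategy's payoff under $\hat\nu$.

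Take $Q=O(R^2\beta Kn^k/\varepsilon^2)$. Hoeffding's inequality and a union bound give $|V-\operatorname{val}(\hat\nu)|\le\varepsilon$ with probability at least $0.99$. Combining this with Lemmas 4.1 and 4.2,

$$\mathrm{opt}^--7\varepsilon\le V\le\mathrm{opt}^++4\varepsilon$$

with probability at least $0.92$. Replace $\varepsilon$ by $\varepsilon/7$. ∎

### A.7 Proof of Theorem 3.2

**The templates.** Apply Lemma 4.3 with accuracy $\varepsilon/r$, and call its outputs $h_0,m_0,\delta,\mathcal M$. Take $r$ groups of literals $b^i$ and features $q^i$, with the degrees given by the lemma. Thus $h=rh_0$ and $m=rm_0$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, equals $1$ on $[\delta,\infty)$, and has $j$-th derivative $O(\delta^{-j})$ for $j\le3$. For $g\in\mathcal G$ and $c^1,\dots,c^r\in\mathcal M$, define

$$
v_i=\frac{\langle c^i(b^i),q^i\rangle}{|c^i(b^i)|_\infty},\qquad
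w_s=\prod_{i=1}^r\theta(s_iv_i)\quad\text{for } s\in\{\pm1\}^r,
$$

$$
A=\sum_sg(s)\,w_s,\qquad B=\sum_sw_s-1.
$$

At any point, every $w_s$ with $s\ne\operatorname{sign}v$ vanishes together with all its derivatives. Each $v_i$ is linear in $q^i$, with gradient of norm at most $\sqrt{m_0}$. So Assumption 3.1 holds with $L=O((r\sqrt{m_0}/\delta)^3)$.

**Comparison with the class.** Put $\Theta=\sup_{\varphi\in\mathcal C}\mathbb E[F\varphi]$. For any literals and any polynomials of the prescribed degrees, $\langle c^i(b^i),q^i\rangle$ has degree at most $k$. Hence $\varphi=g(\operatorname{sign}v)$ belongs to $\mathcal C$. With $w=\sum_sw_s\in[0,1]$,

$$-1\ \le\ FA+B=w(F\varphi+1)-1\ \le\ F\varphi.$$

Thus every template has $\mathrm{opt}^+\le\Theta$.

Conversely, let $\varphi\in\mathcal C$. Lemma 4.3 gives a template, literals, and features of norm at most $1$, for which $A=\varphi$ and $B=0$ outside an event of probability $\varepsilon$. So the largest $\mathrm{opt}^-$ among the templates is at least $\Theta-2\varepsilon$.

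**Removing the smoothing.** The same representation shows that, for $\rho$-correlated $x,x'$ and every $\varphi\in\mathcal C$,

$$\mathbb E|\varphi(x)-\varphi(x')|\le4\varepsilon+h(1-\rho)+L\sqrt{2km(1-\rho)}.$$

Here we used that a literal changes with probability at most $(1-\rho)/2$, and that $\mathbb E(q_a(x)-q_a(x'))^2\le2k(1-\rho)$.

Choose $\rho$ so that the right side is at most $5\varepsilon$. This allows $\Lambda=\mathrm{poly}_k(r/\varepsilon)$. Since $U_\rho$ is self-adjoint, $|\mathbb E[(F-f)\varphi]|\le5\varepsilon$ for all $\varphi\in\mathcal C$. Therefore

$$\big|\Theta-\big(1-2\operatorname{dist}(f,\mathcal C)\big)\big|\le5\varepsilon.$$

**The estimator.** All templates have the same numerical parameters, so they can share the queries of Algorithm 1. Run it independently $O(\log(2|\mathcal G||\mathcal M|^r))$ times and take the median output for each template. With probability at least $2/3$, all the medians satisfy the bounds of Theorem 3.1.

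Their maximum $V^\star$ then lies in $[\Theta-3\varepsilon,\Theta+\varepsilon]$. Hence $(1-V^\star)/2$ is within $4\varepsilon$ of $\operatorname{dist}(f,\mathcal C)$. The queries are non-adaptive, and there are at most $(r/\varepsilon)^{C_k}\log_2(2|\mathcal G|)$ of them. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎
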